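# Slow Adaptation Does Not Stabilize Adaptive IIR Filters

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the output error LMS algorithm for direct form IIR filters, the standard example of a mixed time scale algorithm, without assuming that the filter remains stable. Its "frozen state" approximation is the gradient flow of the mean square error, which suggests that a small enough step size makes stability monitoring unnecessary. We show that this is correct, on bounded intervals of slow time and for all stable initial filters, if and only if the filter does not adapt both poles and zeros. If it adapts both, then for every stable plant, with bounded white input and arbitrarily weak measurement noise, there is an open set of stable initial filters from which the algorithm diverges with probability bounded away from zero as the step size tends to zero. An example shows that an arbitrarily small, slowly varying plant can have the same effect on a filter started from zero weights.

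## 1 Introduction

An adaptive IIR filter updates its weights by a rule of the form

$$W_{k+1}=W_k+\mu\times\text{“output error”}\times\text{“sensitivity”}. \tag{1}$$

Both factors are produced by fast recursions whose coefficients are the weights. The usual analysis freezes the weights, lets the fast recursions reach steady state, and averages. For (1), the result is the gradient flow of the mean square error.

A steady state exists only while the filter is stable. There is a natural argument that this takes care of itself when $\mu$ is small: the error surface rises to infinity at almost every point of the stability boundary, and a gradient flow moves downhill. Instability would then be a rare accident, avoidable by adapting more slowly. We prove that this conclusion is false for every plant, as soon as the filter has one adaptive pole and one adaptive zero.

The averaging literature sets this question aside by hypothesis. Ljung [9], Benveniste, Métivier and Priouret [2], and Solo and Kong [13] work where the fast system is uniformly stable. Bucklew and Kurtz [3] allow much more general fast dynamics, but assume that its occupation measures are relatively compact. They identify the verification of this assumption, their A4, as central to the theory. For convergence results that use a projection or truncation, see Hardt, Ma and Recht [5] and Radenkovic and Bose [11]. Johnson [6] surveys the classical questions.

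The closest earlier work concerns deterministic flows. In the rational approximation algorithm of Baratchart, Cardelli and Olivi [1], where the numerator has been eliminated, the flow can meet the stability boundary, and the degree is then lowered. Liu [8] has recently shown that LQR policy gradient flows can reach the boundary in finite time when the excitation of the critical mode vanishes; see [17] for linear quadratic games. Our Lemma 2.2 is a result of the same kind. Reaching the boundary does not by itself imply divergence, since the online algorithm might slide along it or be reflected. Our main work is to follow the stochastic recursion until its two time scales merge, and then beyond.

Section 2 states the results and analyzes the flow. Section 3 gives examples, and Section 4 discusses what remains open. The stochastic analysis is in the appendix.

## 2 Development

Let $z$ be the unit delay. For power series, write $\langle K,K'\rangle=\sum_jK_jK'_j$ and $\|K\|^2=\langle K,K\rangle$. A weight vector $w=(a_1,\dots,a_n,b_0,\dots,b_m)$ defines

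$$A(z)=1-\sum_{i=1}^na_iz^i,\qquad B(z)=\sum_{j=0}^mb_jz^j .$$

Let $\mathcal S$ be the set of stable weights, those for which $A$ has no zero in $|z|\le1$.

We observe $d_k=(Gu)_k+v_k$, where $G=\sum g_jz^j$ is the plant. With $\phi_k=(y_{k-1},\dots,y_{k-n},u_k,\dots,u_{k-m})$, the algorithm [15] is

$$y_k=W_k\cdot\phi_k,\qquad \psi_k=\phi_k+\sum_{i=1}^na_{i,k}\psi_{k-i}, \tag{2}$$

$$W_{k+1}=W_k+\mu(d_k-y_k)\psi_k . \tag{3}$$

Here $a_{i,k}$ are the feedback coordinates of $W_k$, and $A_k$ denotes the corresponding polynomial. We start from $W_0=w_0\in\mathcal S$, with $y_k$ and $\psi_k$ zero for $k<0$. This is also real-time recurrent learning [16] for a single linear unit.

### 2.1 Divergence Theorem

We make the following assumptions.

**B1)** $\{u_k\}_{k\in\mathbb Z}$ is i.i.d. and bounded, with mean zero and variance one.

**B2)** $\{v_k\}$ is i.i.d., bounded and independent of $\{u_k\}$, with mean zero and variance $\sigma^2>0$.

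**B3)** $G$ is analytic in a disc of radius greater than one.

The frozen state ODE is

$$\dot w=-\nabla V(w),\qquad V(w)=\tfrac12\|G-B/A\|^2,\qquad w(0)=w_0. \tag{4}$$

We use two standard facts. First, for small $\mu$ and as long as $W_k$ remains in a fixed compact subset of $\mathcal S$, the pair $(y_k,\psi_k)$ is uniformly bounded. It differs from the stationary signals of the filter frozen at $W_k$ by $O(\mu)$ plus a geometrically decaying transient. This follows from the stability of slowly varying linear systems [4]. Second, if $w(t)\in\mathcal S$ on $[0,t_0]$, then averaging [3, 13] and a stopping argument give

$$\max_{k\le t_0/\mu}|W_k-w(\mu k)|\to0\quad\text{in probability as }\mu\to0. \tag{5}$$

For $n,m\ge1$, let $\mathcal M$ be the set of boundary weights with

$$A=(1-z)A_1,\qquad B=(1-z)B_1,$$

where $A_1$ has no zero in $|z|\le1$. Let $e$ and $e'$ be the indicator vectors of the feedback and feedforward coordinates. Then $\mathcal M$ is open in the affine space $\{e\cdot w=1,\ e'\cdot w=0\}$. At a point of $\mathcal M$, put $\bar G=B_1/A_1$ and

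$$\Phi=(z\bar G,\dots,z^n\bar G,1,z,\dots,z^m),\qquad \Theta=G-\bar G,$$

$$\kappa=1/A_1(1)>0,\qquad p=\Phi(1)=e'+\bar G(1)e,\qquad f=\langle\Theta,\Phi/A\rangle. \tag{6}$$

The series for $f$ converges because $\Phi/A$ has bounded coefficients. Write the orthogonal projection of $f/\kappa$ on the plane spanned by $e$ and $e'$ as $c_1p+c_2e$. We call the point an *exit point* if

$$c_2>c_1^2 . \tag{7}$$

**Theorem 2.1:** *Assume B1–B3, and suppose the solution of (4) converges to an exit point $w^\circ$ as $t$ increases to its lifetime $T$. Then $T<\infty$, and there is $c>0$ such that for every $\tau>0$,*

$$\liminf_{\mu\to0}P\{|y_k|\ge c\mu^{-1/4}\text{ and }A_k(1)\le-c\text{ for some }k\text{ with }|\mu k-T|<\tau\}\ge c. \tag{8}$$

*If the feedback coordinates of $w^\circ$ are all positive, as they always are when $n=1$, then also*

$$\liminf_{\mu\to0}P\Big\{\inf_{\mu k\ge T+\tau}|y_k|\ge c\mu^{-1/4},\ \ |y_k|\to\infty,\ \ |W_k|\to\infty\Big\}\ge c. \tag{9}$$

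**Theorem 2.2:** *Assume B1–B3. If $n\ge1$ and $m\ge1$, then (8) and (9) hold for every $w_0$ in a nonempty open subset of $\mathcal S$, whatever the plant. If $n=0$ or $m=0$, then (5) holds for every $w_0\in\mathcal S$ and every $t_0<\infty$.*

Theorem 2.1 is proved in the appendix. Theorem 2.2 follows from it and Lemma 2.3.

**Remark 1:** The plant may belong to the model class. In that case, if $m\ge n-1$, the error surface has no spurious local minima [12]. Thus undermodeling, poor excitation and local minima are not the cause.

**Remark 2:** By (9), the occupation measures of the fast process are not relatively compact. Assumption A4 of [3] therefore fails for IIR identification, although $V$ decreases along the entire ODE trajectory.

**Remark 3:** The proof follows this picture. At distance $\delta$ from the boundary, the filter has memory $1/\delta$, and $\delta$ is halved in about $\delta/\mu$ steps. The time scales merge at $\delta\asymp\sqrt\mu$. There, a fluctuation whose probability does not vanish with $\mu$ produces an unstable mode that enters the output and its sensitivity with opposite signs. The algorithm then tries to reduce the output by moving the pole farther out.

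### 2.2 The Frozen State Flow

#### 2.2.1 The Gradient Near a Cancellation

For $w$ near a point of $\mathcal M$, let $\bar w$ be its orthogonal projection on $\mathcal M$, and let $\bar A$ be the denominator of $\bar w$. The objects $A_1,\bar G,\Phi,\Theta,\kappa,p,f$ attached to $w$ will always be those of $\bar w$. Define

$$N=w-\bar w,\qquad \delta=A(1)=-e\cdot N,\qquad \rho=\frac{p\cdot N}{2\delta},\qquad q=\frac{B(1)}{A(1)}=\bar G(1)+2\rho .$$

Locally, $w\in\mathcal S$ if and only if $\delta>0$. Also $|N|\le C\delta(1+|\rho|)$ there.

**Lemma 2.1** *Uniformly for stable $w$ near a given point of $\mathcal M$,*

$$-\nabla V(w)=F+O(\delta(1+\rho^2)),\qquad F=f-\kappa(\rho p+\rho^2e). \tag{10}$$

**Proof.** Put $H=B/A-\bar G=N\cdot\Phi/A$ and $\mathbf z=(z,\dots,z^n,0,\dots,0)$. Then

$$-\nabla V=\langle\Theta-H,\ (\Phi+H\mathbf z)/A\rangle .$$

The polynomial $A$ has a simple zero at $1/\pi$, where $1-\pi=\kappa\delta+O(\delta^2)$. Its other zeros stay away from the closed unit disc. Let $K$ be analytic and bounded by one on a fixed larger disc. By partial fractions, for some fixed $r<1$,

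$$(K/A)_j=(\kappa K(1)+O(\delta))\pi^j+O(r^j),$$

$$(K/A^2)_j=(\kappa^2K(1)+O(\delta))j\pi^j+O(\pi^j).$$

Summing the series gives

$$\langle H,\Phi/A\rangle=\kappa\rho p+O(|N|),\qquad\langle H,H\mathbf z/A\rangle=\kappa\rho^2e+O(|N|^2/\delta),$$

and $\langle\Theta,H\mathbf z/A\rangle=O(|N|)$. Finally, the coefficients of $1/A-1/\bar A$ are $O(\delta(j+1))$, so $\langle\Theta,\Phi/A\rangle=f+O(\delta)$. $\square$

#### 2.2.2 Reaching the Boundary

Fix an exit point $w^\circ$. Let $F^\circ(q)$ be $F$ with the coefficients of $w^\circ$, regarded as a function of $q$. Then $\Lambda(q)=(e'+qe)\cdot F^\circ(q)$ is a cubic with negative leading coefficient.

**Lemma 2.2**

*(a) There is a compact interval $I$, containing all real zeros of $\Lambda$ in its interior, on which $e\cdot F^\circ>0$.*

*(b) Fix $q_0$. A solution of (4) that starts close enough to $w^\circ$, with $|q|\le q_0$, converges to an exit point. The time taken and the distance traveled are $O(\delta(w_0))$.*

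*(c) A solution that converges to $w^\circ$ does so in finite time, and eventually $q$ lies in the interior of $I$.*

**Proof.** The projection $F^\perp$ of $F^\circ$ on the span of $e,e'$ satisfies

$$F^\perp/\kappa=(c_1-\rho)(e'+qe)+[c_2-c_1^2+(c_1-\rho)^2]\,e .$$

The bracket is positive, so $F^\perp\ne0$. At a zero of $\Lambda$, taking the inner product with $F^\circ$ shows that $e\cdot F^\circ>0$. Since $e\cdot F^\circ$ is concave in $q$, part (a) follows.

Within distance $\eta$ of $w^\circ$, Lemma 2.1 gives

$$\dot\delta=-e\cdot F^\circ(q)+O(\eta(1+q^2)),\qquad \delta\dot q=\Lambda(q)+O(\eta(1+|q|^3)). \tag{11}$$

For small $\eta$ and $q$ outside the interior of $I$, the quantity $\delta\dot q$ points toward that interior and is bounded away from zero. Thus $q$ stays bounded, and $|d\log\delta/dq|$ is bounded until $q$ enters $I$. It enters within time $O(\delta(w_0))$, while $\delta$ changes by a bounded factor, and it never leaves. From then on $\dot\delta\le-c$.

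The speed is bounded throughout, and $B(1)=q\delta$. Hence the solution converges to a nearby point of $\mathcal M$, which is an exit point because (7) is an open condition. This proves (b). The same argument, applied after the solution has entered the $\eta$-ball for good, proves (c). $\square$

**Lemma 2.3** *If $n,m\ge1$, there is a nonempty open set of initial weights from which (4) converges to an exit point with positive feedback coordinates. If $n=0$ or $m=0$, every solution remains in $\mathcal S$ for all time.*

**Proof.** Let $n,m\ge1$, and take $A=1-z$, $B=b(1-z)$. Then $\bar G=b$ and $\kappa=1$. With $T_j=\sum_{l\ge j}g_l$,

$$f=(bT_1,\dots,bT_n,\ T_0-b,\ T_1,\dots,T_m).$$

Now $c_1$ is the mean of the feedforward coordinates of $f$, and $bc_1+c_2$ is the mean of its feedback coordinates. Therefore

$$c_2-c_1^2=\frac{m}{(m+1)^2}\,b^2+O(b)\qquad(b\to\infty).$$

For large $b$ we have an exit point. A small displacement within $\mathcal M$ makes all the $a_i$ positive and preserves (7). Lemma 2.2(b) then applies to the nearby weights with $\delta>0$ and $|q|<1$.

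If $n=0$, then (4) is linear. If $m=0$, write $V=\frac12b_0^2M(a)-b_0h(a)+\frac12\|G\|^2$, where $M=\|1/A\|^2$ and $h=\langle G,1/A\rangle$. The coefficients of $1/A^2$ are dominated by those of $(1-z)^{-2n}$, so $\nabla h$ is bounded. Along (4),

$$\dot M=-\tfrac12b_0^2|\nabla M|^2+b_0\nabla M\cdot\nabla h\le\tfrac12|\nabla h|^2 .$$

By Fatou's lemma, $M$ tends to infinity at the stability boundary. Also $b_0$ is bounded, because $V$ decreases. So the solution exists for all time. $\square$

## 3 Applications

The open set just constructed is close to the boundary and has a large gain error. The first two examples show that these features are not needed.

**Example 1.** Let $n=m=1$ and $G=0$, and start from the FIR filter $25-5z$. This describes a canceller whose echo path has just disappeared. Write $a=a_1$, $b=b_0$ and $s=-(b_1+ab)/(1-a^2)$. Then (4) gives

$$\dot a=s(b-as),\qquad\dot b=-(b-as),\qquad\dot b_1=s,$$

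$$(1-a^2)\dot s=ab-s(1+a^2+b^2)+3abs^2-2a^2s^3. \tag{12}$$

The solution starts in the region $0\le a<1$, $b>4$, $0<s<b/4$, where $a$ increases. It cannot leave through $s=0$, where the right side of (12) is positive. At $s=b/4$ that side is at most $3b/4-b^3/16<-b/4$, while $\dot b/4\ge-b/4$. So it cannot leave there either.

Within the region, $db_1/da\le1/3$, and hence

$$b\ \ge\ ab+s(1-a^2)=-b_1\ \ge\ 14/3 .$$

Since $\dot b\le-3b/4$, the lifetime is at most $\frac43\log\frac{75}{14}<2.3$. The weights are monotone, so they converge to a point with $a=1$ and $b_1=-b\ne0$. There $c_1=-b/2$ and $c_2=b^2/2$, so (7) holds. Theorem 2.1 gives divergence, although the pole started at the origin.

**Example 2.** Let $n=1$, $m=2$ and $W_0=0$. We construct an arbitrarily small two-tap plant $G=g_0+g_1z$, piecewise constant in slow time and independent of $\mu$, for which (9) holds. The proof of Theorem 2.1 uses the past only through the two standard facts of Section 2.1. It therefore applies after finitely many changes of plant.

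Write $B/A-G=h_0+h_1z+(1-a^2)sz^2/(1-az)$. The derivatives of $V$ with respect to $b_2,b_1,b_0$ are $s$, $h_1+as$ and $h_0+ah_1+a^2s$. Thus, uniformly in $|a|<1$, the $\ell^1$ norm of $B/A-G$ is at most $C|\nabla V|$. In particular $V\le C|\nabla V|^2$. While the solution exists, $V$ decays exponentially, and the path has length $O(\sqrt{V(w_0)})$. Moreover,

$$\frac d{dt}\big(a-\langle B,zG\rangle\big)=-\langle B/A-G,\ z(B/A-G)/A\rangle=O(|\nabla V|^2).$$

So $a-\langle B,zG\rangle$ changes by only $O(V(w_0))$ in total.

Move the plant in steps of size $\Delta$, holding each value until $V\le\Delta^4$. This is possible while $1-|a|>C\Delta$. At the end of each hold, $B=(1-az)G+O(\Delta^2)$. For a step from $G$ to $G'$, the approximate conservation law gives

$$a'(1+\|G'\|^2)-\langle G',zG'\rangle=a(1+\langle G,G'\rangle)-\langle G,zG'\rangle+O(\Delta^2).$$

With $\Gamma=(1+\|G\|^2)^{1/2}$, this becomes

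$$a'\Gamma'-a\Gamma=g_0(g_1'-g_1)/\Gamma+O(\Delta^2). \tag{13}$$

Fix a small $\eta>0$. Move the plant from zero along the $g_0$ axis to the circle $(g_0-2\eta)^2+g_1^2=\eta^2$, and then counterclockwise around it. By (13) and Green's theorem, each lap increases $a\Gamma$ by

$$\iint(1+g_1^2)\Gamma^{-3}\,dg_0\,dg_1+O(\Delta),$$

which is positive for small $\Delta$. The variation within a lap is $O(\eta^2)$. So the spare pole drifts toward $+1$. The same geometric effect is known in pseudoinverse control of redundant manipulators [7].

Given a small $\delta_1$, take $\Delta\ll\delta_1$ and stop after the first hold with $a>1-\delta_1$. Let $G_c=g_0+g_1z$ be the current plant. The weights are within $O(\delta_1)$ of the point $A=1-z$, $B=(1-z)G_c$, and $q$ is bounded. Make one last change, to $G_c+\eta(z-2)$. At that boundary point we now have $f=(\eta g_0,-\eta,\eta,0)$, so $c_1=0$ and $c_2=\eta g_0>0$.

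The estimates of Lemma 2.2(b) are uniform as $G_c$ ranges over the circle. For small $\delta_1$ the flow therefore reaches an exit point, and (9) follows. The plant has size $O(\eta)$ throughout.

**Example 3.** The problem depends on the realization. Write the first order filter as $b+rz/(1-az)$ and adapt $(a,b,r)$. The model class is that of Example 1. The cost is now $\frac12(b-g_0)^2$ plus an all-pole cost in $(a,r)$. By the case $m=0$ of Lemma 2.3, its gradient flow remains stable for all time, for every plant and every stable start.

## 4 Discussion

For direct form filters with adaptive poles and zeros, the stability hypotheses of frozen state analysis cannot be obtained by making $\mu$ small. The error surface is finite along pole-zero cancellations, and open sets of trajectories reach the boundary there. The algorithm can then diverge even though the ODE and its cost have finite limits. Example 2 shows that a safe initial condition is no protection if a spare pole must track a changing plant.

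Our constant $c$ comes from a change of measure and may be very small. We have not determined whether the probability of divergence tends to one. That would require control of the paths that enter the layer $\delta\asymp\sqrt\mu$ without running away at once. We have also not treated $\sigma=0$, unbounded or colored inputs, or complex pairs of critical poles.

## 5 Appendix

Let $w^\circ$ be the exit point of Theorem 2.1, and let $\mathcal U$ be a small closed ball about it. Put $\mathcal F_k=\sigma(u_j,v_j:j\le k)$, so that $W_{k+1}$ is $\mathcal F_k$-measurable. We write $\Delta x_k=x_k-x_{k-1}$. All $O(\cdot)$ bounds are deterministic.

The small parameters are chosen in this order: the radius of $\mathcal U$, then $\ell_0$ and $\varepsilon_0$, then $\delta_0$, and finally $\mu$. Until the final proof, constants do not depend on them. The tools are the decomposition of linear processes used in [10], Poisson equation corrections as in [2], and the control argument behind the support theorem [14].

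For $w\in\mathcal U$, define the frozen signals $\bar y=\bar Gu$ and $\bar\phi=\Phi u$. Any series $K$ with geometrically decaying coefficients can be written $K=K(1)-(1-z)\tilde K$, where $\tilde K_j=\sum_{i>j}K_i$. Hence

$$\bar\phi_k=pu_k-\Delta\zeta_k,\qquad d_k-\bar y_k=\nu_k-\Delta\chi_k,$$

where $\zeta=\tilde\Phi u$, $\chi=\tilde\Theta u$ and $\nu_k=\Theta(1)u_k+v_k$. The product $f_k=(A_1^{-1}\bar\phi)_k(\nu_k+\chi_{k-1})$ has mean

$$\sum_j(\Phi/A_1)_j\sum_{i\ge j}\Theta_i=f .$$

Put $\omega_k=\sum_{j>k}E[f_j-f\mid\mathcal F_k]$. Then $\omega'_k=f_k-f+\Delta\omega_k$ is a martingale difference. All these signals are bounded and Lipschitz in $w$, uniformly in $k$ and in the sample path.

In a relation for step $k$, coefficients and frozen signals are evaluated at $W_k$ unless stated otherwise. Let $x_k=y_k-\bar y_k(W_k)$, and let $J$ bound the recent increments of $W$. Since $\bar y_k=\bar w\cdot\bar\phi_k$ and $a_i-\bar a_i=e\cdot N/n$, equation (2) gives

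$$(A_1\Delta x)_k=\frac{e\cdot N}n\sum_{i=1}^nx_{k-i}+N\cdot\bar\phi_k+O(J), \tag{14}$$

$$(A_1\Delta\psi)_k=\frac{e\cdot N}n\sum_{i=1}^n\psi_{k-i}+\bar\phi_k+(x_{k-1},\dots,x_{k-n},0,\dots,0)+O(J). \tag{15}$$

The companion matrices of $A_1$, for $w\in\mathcal U$, are strict contractions in a common norm. Thus $\Delta x$ and $\Delta\psi$ are bounded by geometrically weighted sums of past right sides. If $|N|,J\le L$, $|x|\le L_x$ and $|\psi|\le L_\psi$, it follows that

$$|\Delta x|\le CL(1+L_x),\qquad|\Delta\psi|\le C(1+L_x+LL_\psi). \tag{16}$$

The bounds $L,L_x,L_\psi$ may vary with time, provided they decrease much more slowly than the geometric weights, up to a constant factor. This will always be so. Initial transients are negligible, since the recursions will already have run in $\mathcal U$ for order $1/\mu$ steps.

Define corrected variables, with coefficients and frozen signals evaluated at $W_{k+1}$:

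$$\hat x_k=\kappa[(A_1x)_k+N\cdot\zeta_k],\qquad\hat\psi_k=\kappa[(A_1\psi)_k+\zeta_k],$$

$$\hat W_k=W_{k+1}+\mu(\chi_k\psi_k+\omega_k).$$

Also put $\gamma_k=\Delta\psi_k-(A_1^{-1}\bar\phi)_k$.

**Lemma 5.1** *Suppose that for $k-n\le j\le k$ we have $W_j,W_{j+1}\in\mathcal U$ and*

$$|N(W_j)|\le L,\quad|W_{j+1}-W_j|\le J\le L,\quad|\Delta x_j|\le D,\quad|\Delta\psi_j|\le D',$$

*where $D\ge L$ and $D'\ge1$. Then $\hat x_k-x_k=O(D)$, $\hat\psi_k-\psi_k=O(D')$, $\hat W_k-W_{k+1}=O(\mu(1+|\psi_k|))$, and*

$$\Delta\hat x_k=\kappa[(e\cdot N)\hat x_{k-1}+(p\cdot N)u_k]+O(LD+J), \tag{17}$$

$$\Delta\hat\psi_k=\kappa[(e\cdot N)\hat\psi_{k-1}+\hat x_{k-1}e+pu_k]+O(LD'+D), \tag{18}$$

$$\mu^{-1}\Delta\hat W_k=f-\hat x_{k-1}\hat\psi_{k-1}+\psi_{k-1}\nu_k+\omega'_k+O(|\gamma_k|+D|\psi_k|+D'|x_k|+DD'). \tag{19}$$

**Proof.** The coefficients of $\kappa A_1$ sum to one for every $w$. This gives the first assertions. It also shows that replacing the argument $W_{k+1}$ by $W_k$ changes $\hat x_k$ by $O(J+JD)$ and $\hat\psi_k$ by $O(JD')$. After this replacement, (17) and (18) follow from (14), (15) and $\bar\phi_k+\Delta\zeta_k=pu_k$.

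The same replacement changes $\chi_k\psi_k+\omega_k$ by $O(J(1+|\psi_k|))$. Equation (19) then follows from the identity

$$(d_k-y_k)\psi_k+\Delta(\chi\psi)_k=\psi_{k-1}\nu_k+(\nu_k+\chi_{k-1})\Delta\psi_k-x_k\psi_k .\qquad\square$$

We next follow the algorithm down to $\delta\asymp\sqrt\mu$. For a scale $\delta>0$, put

$$\varepsilon=\mu/\delta^2,\qquad Z=(X,Y)=(\hat x/\sqrt\delta,\ \sqrt\delta\,\hat\psi).$$

Call the state *regular at scale $\delta$* if

$$0.9\le\delta(\hat W)/\delta\le1.1,\quad q(\hat W)\in I,\quad|Z|\le\varepsilon^{-1/4},\quad|\hat x|\le C_1,\quad\delta|\hat\psi|\le C_2,$$

where $C_1,C_2$ are constants fixed below.

**Lemma 5.2** *Take $t_0$ close to $T$ and put $\delta_0=\delta(w(t_0))$. With probability at least $1-C(\sqrt{\delta_0}+\sqrt{\varepsilon_0})-o(1)$, the state becomes regular at a scale $\ell$ with $\varepsilon_0/4<\mu/\ell^2\le\varepsilon_0$. This happens at a stopping time between $t_0/\mu$ and $(t_0+C\delta_0)/\mu$, with $|W-w^\circ|\le C\delta_0$.*

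**Proof.** By Lemma 2.2, $q(w(t_0))$ is interior to $I$, and both $T-t_0$ and $|w(t_0)-w^\circ|$ are $O(\delta_0)$. The filters $H$ and $1/A$ of Lemma 2.1 have $\ell^1$ norms $O(1)$ and $O(1/\delta_0)$. By the facts in Section 2.1, the state at step $[t_0/\mu]$ is therefore regular at scale $\delta_0$ with probability tending to one, if $C_1,C_2$ are large.

We show that a state regular at scale $\delta$ becomes regular at scale $\delta/2$, except with conditional probability $O(\sqrt\delta+\sqrt\varepsilon)$. This stage takes between $c\delta/\mu$ and $C\delta/\mu$ steps and moves $W$ by $O(\delta)$. Summing over dyadic scales then proves the lemma.

Let $w_*$ be the projection on $\mathcal M$ of the initial $\hat W$. Put $\vartheta=(\hat W-w_*)/\delta$, $\lambda=e\cdot\vartheta$ and $R=p\cdot\vartheta$. We compare $\vartheta$, at time $\varepsilon\delta$ per step, with the solution of

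$$\dot\vartheta=F^\circ(-e'\cdot\vartheta/e\cdot\vartheta).$$

By Lemma 2.2(a), along this solution $q$ stays in $I$ and $\lambda$ increases at a rate bounded above and below. While $\lambda\in[-0.6,-0.4]$, the value $q$ lies in a fixed compact subset of the interior of $I$.

Stop the algorithm when $\lambda\ge-1/2$, when $\vartheta$ leaves a thin tube of fixed radius about this solution, or when $|Z|>\varepsilon^{-1/3}$. This takes $O(1/(\varepsilon\delta))$ steps. The following estimates hold until then.

*Deterministic bounds.* As long as $|\hat x|\le C_1$ and $\delta|\hat\psi|\le C_2$, we may take $D=O(\delta)$ and $D'=O(1)$ by (16), and $J=O(\mu(1+|\psi|))=O(\varepsilon\delta)$ by (3). Equations (17) and (18) give

$$|\hat x_k|\le(1-c\delta)|\hat x_{k-1}|+C\delta+O(\delta^2+\varepsilon\delta),$$

$$|\hat\psi_k|\le(1-c\delta)|\hat\psi_{k-1}|+C(1+C_1)+O(\delta),$$

where $c,C$ do not depend on $C_1,C_2$. Choose $C_1$ large and then $C_2$ large. For small $\delta,\varepsilon$, both bounds persist by induction. In particular $\sqrt\delta|Z|=O(1)$.

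Subtracting the frozen recursion for $A_1^{-1}\bar\phi$ from (15), and using the increment bounds, gives $\gamma_k=O(\delta(1+|\psi_k|)+|x_k|)$. Lemma 5.1 now reads

$$\begin{aligned}\Delta X&=\delta\kappa\lambda X+\sqrt\delta\,\kappa Ru_k+\delta\,O(\sqrt\delta+\varepsilon(1+|Z|)),\\ \Delta Y&=\delta\kappa(\lambda Y+Xe)+\sqrt\delta\,\kappa pu_k+\delta\,O(\sqrt\delta+\varepsilon(1+|Z|)),\\ \Delta\vartheta&=\varepsilon\delta(f-XY)+\varepsilon\sqrt\delta\,M_k+\varepsilon\delta\,O(\sqrt\delta(1+|Z|)).\end{aligned} \tag{20}$$

Here $M_k=O(1+|Z|)$ is a martingale difference, and the right sides are evaluated at time $k-1$. The coefficients have been moved from $W_k$ to $\hat W_{k-1}$, which the remainders absorb.

*Moments.* In the norm $\|Z\|^2=C_3X^2+|Y|^2$, with $C_3$ large, the linear drift in (20) is strictly dissipative. Taylor's formula gives

$$E[\|Z_k\|^j\mid\mathcal F_{k-1}]\le(1-c\delta)\|Z_{k-1}\|^j+C\delta,\qquad j=4,6. \tag{21}$$

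The case $j=4$ yields $\varepsilon\delta\,E\sum_k(1+|Z_k|)^4\le C$. For $j=6$, the supermartingale maximal inequality gives

$$P\{\max|Z|>\varepsilon^{-1/3}\}\le C\varepsilon^2(\varepsilon^{-3/2}+\varepsilon^{-1})\le C\sqrt\varepsilon .$$

After $1/(\delta\sqrt\varepsilon)$ steps, the sixth moment on the paths not yet stopped is $O(1)$. The same inequality shows that from then on $|Z|\le\frac12\varepsilon^{-1/4}$, except with probability $O(\sqrt\varepsilon)$.

*Averaging.* Let

$$Q(\vartheta,Z)=-\frac{XY}{2\kappa\lambda}+\frac{X^2e}{4\kappa\lambda^2}.$$

By (20), the leading conditional drifts of $X^2$ and $XY$ are

$$\delta(2\kappa\lambda X^2+\kappa^2R^2)\qquad\text{and}\qquad\delta(2\kappa\lambda XY+\kappa X^2e+\kappa^2Rp).$$

Since $\rho=-R/(2\lambda)$, the leading drift of $Q$ is $\delta[-XY+\kappa(\rho p+\rho^2e)]$. The change in $\vartheta$ adds to $\Delta Q$ a martingale difference of size $O(\varepsilon\sqrt\delta(1+|Z|)^3)$ and a remainder $O(\varepsilon\delta(1+|Z|)^4)$. Therefore

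$$\Delta(\vartheta-\varepsilon Q)=\varepsilon\delta F+\varepsilon\sqrt\delta\,M'_k+\varepsilon\delta\,O((\sqrt\delta+\varepsilon)(1+|Z|)^4),$$

where $M'_k=O(1+|Z|)$ is a martingale difference.

Over the whole stage, the martingale has variance $O(\varepsilon)$, and the absolute remainders have expected sum $O(\sqrt\delta+\varepsilon)$. Also $\varepsilon|Q|=O(\varepsilon^{1/3})$, and $|F-F^\circ|$ is at most a constant times the radius of $\mathcal U$. The inequalities of Doob, Markov and Gronwall keep $\vartheta$ in its tube, except with probability $O(\sqrt\delta+\varepsilon)$.

Outside the exceptional events, the stage ends with $\lambda=-\frac12+O(\varepsilon)$, $q\in I$ and $|Z|\le\frac12\varepsilon^{-1/4}$. Halving the scale replaces $\varepsilon$ by $4\varepsilon$ and multiplies $|Z|$ by at most $\sqrt2$. The state is thus regular at scale $\delta/2$. $\square$

From now on, $\ell$ is the final scale of Lemma 5.2, and $w_*$ is the projection on $\mathcal M$ of $\hat W$ at that time. Put

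$$\varepsilon=\mu/\ell^2,\qquad\alpha=\sqrt{\ell/\varepsilon},\qquad\beta=\alpha/\ell .$$

Then $\mu\alpha\beta=\ell^2$ and $\ell/\alpha=1/\beta=\sqrt{\varepsilon\ell}$. For a nondecreasing sequence $\Pi_k\ge1$ with $\ell\Pi_k\le2\ell_0$, redefine

$$X=\frac{\hat x}{\alpha\Pi},\qquad Y=\frac{\hat\psi}{\beta\Pi},\qquad\vartheta=\frac{\hat W-w_*}{\ell\Pi},\qquad\eta=\sqrt{\varepsilon\ell}+\ell\Pi,$$

and again $\lambda=e\cdot\vartheta$, $R=p\cdot\vartheta$. While $(X,Y,\vartheta)$ is bounded, (3), (16) and induction allow

$$L=O(\ell\Pi),\qquad J=O(\ell\Pi\eta),\qquad D=O(\alpha\Pi\eta),\qquad D'=O(\beta\Pi\eta),$$

and $\gamma=O(D')$. Substitute these into Lemma 5.1, and divide the three increments by $\alpha\Pi$, $\beta\Pi$ and $\ell\Pi$. Every remainder becomes $O(\eta^2)$. So do the terms $f$ and $\omega'$, and the effects of replacing $W_k$ by $\hat W_{k-1}$ and $\psi$ by $\hat\psi$. The terms containing $u_k$ and $\nu_k$ become $O(\sqrt{\varepsilon\ell})$.

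Let $\mathcal T$ be the open set of $(X,Y,\vartheta)$ satisfying

$$\lambda>0,\qquad0.9<\frac{-X\,e\cdot Y}{\kappa(w^\circ)\lambda^2}<1.1,\qquad-\frac{\lambda Y_i}{X}>100\quad(1\le i\le n). \tag{22}$$

**Lemma 5.3** *Take $\Pi=1$. There is a compact set $\mathcal K\subset\mathcal T$, independent of the small parameters, which the algorithm reaches from the state of Lemma 5.2 in $O(1/\ell)$ steps with conditional probability at least $\frac14\exp(-C/\varepsilon)$.*

**Proof.** While the normalized variables are bounded,

$$\begin{aligned}\Delta X&=\ell\kappa(\lambda X+Ru_k/\alpha)+O(\eta^2),\\ \Delta Y&=\ell\kappa(\lambda Y+Xe+pu_k/\alpha)+O(\eta^2),\\ \Delta\vartheta&=\ell Y(\nu_k/\alpha-X)+O(\eta^2).\end{aligned} \tag{23}$$

Consider the associated control system, with the coefficients of $w^\circ$:

$$\dot X=\kappa(\lambda X+Rh),\qquad\dot Y=\kappa(\lambda Y+Xe+ph),\qquad\dot\vartheta=Y(h'-X). \tag{24}$$

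We claim that it can be steered from any $(0,0,\vartheta_0)$ into $\mathcal T$. Large controls of short duration approximate, in either time direction, the flows of

$$\Gamma_1=(p\cdot\vartheta,\ p,\ 0),\qquad\Gamma_2=(0,\ 0,\ Y).$$

Follow $\Gamma_1$ for time $s$, then $\Gamma_2$ for time $s'$, then $\Gamma_1$ for time $-s$. This maneuver leaves $Y$ unchanged and adds $-ss'\,p\cdot(Y+sp)$ to $X$. So it can give $X$ any value.

Use it first to make $X\ne0$ with $Y=0$. Next take $h=0$ and $h'=X$ for a short time, which gives $Y=\theta e$ for some $\theta\ne0$. Choose $0<\lambda_*<n\theta^2/(100\kappa)$, and use the maneuver again to set $X=-\kappa\lambda_*^2/(n\theta)$. Finally follow $\Gamma_2$ until $\lambda=\lambda_*$. The resulting point satisfies (22), which proves the claim.

A regular state has $(X,Y)=O(\varepsilon^{1/4})$, with $\vartheta_0$ in a fixed compact set. By continuous dependence, finitely many bounded piecewise continuous controls serve for all such $\vartheta_0$. Their endpoints lie in a compact subset of $\mathcal T$. Let $\mathcal K\subset\mathcal T$ be a compact neighborhood of that subset.

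Select the appropriate control and sample it at spacing $\ell$. Put $h''=h'-\Theta(1)h$, with $\Theta$ evaluated at $w^\circ$. Over the next $O(1/\ell)$ steps, define a measure $\tilde P$ by the density

$$\mathcal L=\prod_k(1+\alpha h_ku_k)(1+\alpha h''_kv_k/\sigma^2).$$

The factors are positive for small $\mu$, since $\alpha\to0$. Under $\tilde P$ the inputs remain independent and bounded, and $u_k/\alpha$, $v_k/\alpha$ have means $h_k$, $h''_k$.

The martingale parts of (23) under $\tilde P$ have total variance $O(\varepsilon)$, and the remainders sum to $O(\varepsilon+\ell)$. The coefficients differ from those of (24) by at most a constant times the radius of $\mathcal U$. By the inequalities of Doob and Gronwall, the path follows (24) and ends in $\mathcal K$ with $\tilde P$-probability at least $1/2$. Finally,

$$E\mathcal L^2\le\exp(C\alpha^2/\ell)=\exp(C/\varepsilon),$$

and the Cauchy–Schwarz inequality gives the result. $\square$

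**Lemma 5.4** *Start from the state reached in Lemma 5.3, with $\Pi=1$, and continue with*

$$\Pi_k=\Pi_{k-1}(1+\kappa\lambda_{k-1}\ell\Pi_{k-1}).$$

*With conditional probability at least $1/2$, the product $\ell\Pi$ reaches $[\ell_0,2\ell_0]$ in $O(1/\ell)$ steps. Meanwhile $\lambda$ stays within a factor of two of its initial value, $X$ stays within 1% of its initial value, each of $Y_1,\dots,Y_n$ stays within 5% of its initial value, and $|Y|+|\vartheta|\le C_4$.*

**Proof.** Stop when $\ell\Pi\ge\ell_0$ or when one of the listed bounds fails. For small $\ell_0$, the weights remain in $\mathcal U$ until then. Mark initial values with a star. Lemma 5.1 gives

$$\begin{aligned}\Delta X&=M_k^X+O(\eta^2),\\ \Delta Y&=\ell\kappa Xe+M_k^Y+O(\eta^2),\\ \Delta\vartheta&=-\ell\Pi(XY+\kappa\lambda\vartheta)+M_k^\vartheta+O(\eta^2),\end{aligned} \tag{25}$$

with martingale differences of size $O(\sqrt{\varepsilon\ell})$.

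Since $1/\Pi_{k-1}-1/\Pi_k\ge\kappa(w^\circ)\lambda_*\ell/3$, there are at most $3/(\kappa(w^\circ)\lambda_*\ell)$ steps. Since $\Delta(\ell\Pi)\ge c(\ell\Pi)^2$, we have $\sum\eta^2\le C(\varepsilon+\ell_0)$. The martingales have variance $O(\varepsilon)$. Hence, with probability at least $1/2$, all partial sums of the noise and remainders in (25) are $O(\sqrt\varepsilon+\ell_0)$.

On this event, $X$ keeps its bound. By (22), the total drift of $Y_i$, for $i\le n$, is at most $4|X_*|/\lambda_*<0.04|Y_{i*}|$. The other coordinates have no drift. So $Y$ keeps its bounds, and $-X\,e\cdot Y/(\kappa\lambda_*^2)$ remains in $(0.8,1.2)$.

The drift of $\lambda$ is $\ell\Pi(-X\,e\cdot Y-\kappa\lambda^2)$. It is positive for $\lambda_*/2\le\lambda\le0.8\lambda_*$ and negative for $\lambda\ge1.2\lambda_*$. Likewise, the drift of each coordinate of $\vartheta$ points toward zero once that coordinate exceeds, in absolute value, a constant determined by $\mathcal K$. Choose $C_4$ sufficiently large in terms of $\mathcal K$. Individual steps and partial sums of the perturbations are small, so none of these barriers can be crossed. The process therefore stops because $\ell\Pi\ge\ell_0$. $\square$

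**Proof of Theorem 2.1:** Lemma 2.2 gives $T<\infty$. Choose the small parameters so that Lemma 5.2 succeeds with probability at least $1/2$. The events of Lemmas 5.2–5.4 then occur in succession with probability at least $\frac1{16}\exp(-4C/\varepsilon_0)$. This bound does not depend on $\mu$ or $\delta_0$. The final time $k_1$ satisfies $|\mu k_1-T|\le C\delta_0+o(1)$, which is less than $\tau$ if $\delta_0$ is small.

Constants may now depend on $\ell_0$ and $\varepsilon_0$. At time $k_1$, put

$$L_y=\alpha\Pi\asymp\mu^{-1/4},\qquad L_\psi=\beta\Pi\asymp\mu^{-3/4},$$

so that $\mu L_yL_\psi\asymp1$. The increment bounds show that $|y_{k_1}|\ge cL_y$ and $A_{k_1}(1)\le-c$. This proves (8).

The proof of (9) from this point is deterministic. Changing the signs of $u,v,y,\psi$ preserves (2) and (3), so assume $y_{k_1}>0$. For the last $n$ indices $j\le k_1$,

$$cL_y\le y_j\le CL_y,\qquad-\psi_{j,i}\ge cL_\psi\quad(i\le n),\qquad|\psi_j|\le CL_\psi . \tag{26}$$

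If the feedback coordinates of $w^\circ$ are positive and $\mathcal U$ is small, we also have $a_{i,k_1+1}\ge c$ and $\sum_ia_{i,k_1+1}\ge1+c$.

Set $S_j=1$ at these $n$ indices, and $S_k=\sum_ia_{i,k}S_{k-i}$ for $k>k_1$. We claim that $y_k/S_k$ and $\psi_k/S_k$ satisfy (26) for all $k>k_1$, with $c/2$ and $2C$ in place of $c$ and $C$.

As long as they do, (3) and the boundedness of $d_k$ give

$$a_{i,k+1}-a_{i,k}\ge c'S_k^2,\qquad|W_{k+1}-W_k|\le C'S_k^2 .$$

Thus the $a_{i,k}$ increase, $S_k\ge(1+c)^{(k-k_1)/n}$, and $|W_k|=O(\min_ia_{i,k})$. In particular, $\min_ia_{i,k}$ grows at least geometrically.

By (2), $y_k/S_k$ is a convex combination of its previous $n$ values, plus a term $O(|W_k|/S_k)=O(1/S_{k-1})$. Similarly, $\psi_k/S_k$ is a convex combination of its previous values, plus $\phi_k/S_k=O(L_y/\min_ia_{i,k})$. These added terms have sums $O(1)=o(L_y)$ and $O(L_y)=o(L_\psi)$, respectively. For small $\mu$ the claim follows by induction.

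Hence $y_k\ge\frac12cL_yS_k\to\infty$ and $a_{i,k}\to\infty$, which proves (9). $\square$
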